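\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title[A short convergence proof for variance-reduced RK]{A short proof of linear convergence for the residual-tracking randomized Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xie, Qi, and Han recently showed that a randomized Kaczmarz method with a residual-tracking control variate converges linearly to the minimum-norm least-squares solution of any linear system, under any proper sampling of the rows. Their proof first converts the method into a Jacobian sketching iteration. We prove their theorem directly, with the same Lyapunov function, stepsize range, and convergence factor. A translation reduces the problem to $Ax=0$. The theorem then follows by adding one identity and one inequality. We also give a short proof of their theorem on the accelerated method, for a larger set of parameters and without the descent lemma on which the original argument rests.
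\end{abstract}

\maketitle

\section{Introduction}

This note concerns row-action solvers for the linear system
\begin{equation}\label{main-prob}
Ax=b,\qquad 0\neq A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
with no assumption on its shape, rank, or consistency. The target is the minimum-norm least-squares solution $A^\dagger b$. Started at the origin, the randomized Kaczmarz (RK) method \cite{SV} approaches this point at a linear rate if \eqref{main-prob} is consistent. Otherwise it reaches only a neighborhood of it \cite{Needell}.

Xie, Qi, and Han \cite{XQH} remove this obstruction by remembering, for each row, the residual observed when that row was last sampled. Their main theorem \cite[Theorem 3.2]{XQH} states that the resulting method, variance-reduced RK with arbitrary sampling (VRRK-AS), converges linearly with a constant stepsize. A second result \cite[Theorem 4.1]{XQH} treats a momentum variant, AVRRK-AS.

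\subsection{Our contribution}

We give short, self-contained proofs of both theorems.

\begin{itemize}
\item[1.] We prove the main theorem of \cite{XQH} at full strength (Theorem \ref{thm-main}). The original proof introduces a sequence of $n\times m$ Jacobian estimates, shows by induction that it reproduces VRRK-AS, proves two lemmas about it in weighted trace norms, and converts the outcome back to residuals \cite[Proposition 3.4, Lemmas 7.3 and 7.4]{XQH}. We need no such sequence. Inconsistency affects only the initial error of the residual tracker, so we may take $b=0$. The expected change of the Lyapunov function is then the one-line identity \eqref{identity}. The stepsize condition gives the bound \eqref{inequality}, which contains the change of the tracker with the opposite sign.

\item[2.] We prove the accelerated theorem (Theorem \ref{thm-acc}). The original proof establishes a stochastic descent inequality and combines three weighted copies of it \cite[Lemmas 7.5 and 7.6]{XQH}. We instead expand two squares and use the fact that one function is affine. The noise is then charged to a single scalar. This argument allows every tracking parameter $\eta\in(0,1]$ and an interval of stepsizes, whereas \cite{XQH} prescribes one value of each.
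\end{itemize}

The algorithms, Lyapunov functions, and convergence factors are those of \cite{XQH}, and the elementary tools we use are standard. Our contribution is the shorter derivation.

\subsection{Related work}

\subsubsection{Variance-reduced methods}

As observed in \cite{XQH}, VRRK-AS is a least-squares instance of SAGA \cite{SAGA} and JacSketch \cite{GRB}. Two ideas from the analysis of SAGA \cite{SAGA,HLLM} appear in \cite{XQH} and remain in our proof. One is to add the error of the memory to the squared distance from the solution. The other is to split the gradient estimator into a fresh part and a centered memory part. Gorbunov, Hanzely, and Richt\'arik \cite{GHR} turned this scheme into a general theorem, whose hypotheses are a second-moment bound and a memory recursion. Our moment bounds \eqref{moments} are expected separable overapproximations of the kind studied by Qu and Richt\'arik \cite{QR}.

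Qian, Qu, and Richt\'arik \cite{QQR} analyze SAGA under arbitrary sampling, also without strong convexity. They work with Jacobian estimates and use different stepsize conditions. Among recent short analyses, Fareed and Lodhi \cite{FL} treat uniform single-index sampling and one stepsize under strong convexity, while Zhu, Heath, and Mitra \cite{ZHM} obtain high-probability bounds by conditioning on bounded delays. We know of no earlier proof of Theorem \ref{thm-main}, for its whole range of samplings and parameters, other than the one in \cite{XQH}.

\subsubsection{Momentum acceleration}

The three-point coupling in AVRRK-AS goes back to Katyusha \cite{Katyusha} and its loopless form \cite{KHR}. Its analysis in \cite{XQH} follows that of accelerated DIANA \cite[Lemmas 2--5]{LKQR}. From these works we keep the division into a momentum estimate and a tracking estimate. Lemma \ref{lem-momentum} is the inequality of \cite[Lemma 7.6]{XQH} with a different proof, and Lemma \ref{lem-tracking} condenses \cite[Lemma 7.7]{XQH} and the computation after it. Evaluating the tangent plane of the objective along a convex combination is a familiar device in the analysis of accelerated methods; see, for example, Tseng \cite{Tseng}.

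\subsection{Organization}

Section 2 fixes the notation. Sections 3 and 4 describe the two methods and state their convergence theorems, and Section 5 concludes. The appendix contains the complete proofs, which use no result from the literature.

\section{Preliminaries}

\subsection{Notations}

The rows of $A$ are $a_1^\top,\dots,a_m^\top$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_M^2:=v^\top Mv$ for a positive semidefinite matrix $M$. The relation $M\preceq N$ means that $N-M$ is positive semidefinite. Set
\[
x^*:=A^\dagger b,\qquad r^*:=Ax^*-b,\qquad \mu:=\sigma_{\min}^2(A),
\]
where $\sigma_{\min}(A)$ is the smallest nonzero singular value. By the singular value decomposition, $x^*\in\Range(A^\top)$, $A^\top r^*=0$, and $\|Ax\|^2\geq\mu\|x\|^2$ for all $x\in\Range(A^\top)$.

\subsection{Arbitrary sampling}

Let $\mathcal I$ be a random subset of $\{1,\dots,m\}$. We assume only that $p_i:=\mathbb P(i\in\mathcal I)>0$ for every $i$. Let $\xi\in\{0,1\}^m$ be its indicator vector, and put
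\[
S:=\diag(\xi),\quad p:=\E[\xi],\quad P:=\diag(p),\quad Q:=\E[\xi\xi^\top],
\]
\[
D:=\diag\bigl(\|a_1\|^2/p_1,\dots,\|a_m\|^2/p_m\bigr),\qquad W:=DP^{-1}.
\]
The theorems involve $p_{\min}:=\lambda_{\min}(P)$ and
\[
L:=\lambda_{\max}(D),\quad \rho:=\lambda_{\max}(W),\quad
\tau:=\lambda_{\max}(QP^{-1}),\quad \nu:=\lambda_{\max}(Q-pp^\top).
\]
The matrices $S_0,S_1,\dots$ are independent copies of $S$, and $\E_k$ is the expectation given $S_0,\dots,S_{k-1}$.

\section{Variance-reduced RK with arbitrary sampling}

VRRK-AS \cite[Algorithm 1]{XQH} updates an iterate $x^k\in\mathbb R^n$ and a residual tracker $\bar r^k\in\mathbb R^m$ by
\begin{gather}
g^k=A^\top\bar r^k+A^\top P^{-1}S_k(Ax^k-b-\bar r^k),\label{estimator}\\
x^{k+1}=x^k-\alpha g^k,\qquad \bar r^{k+1}=\bar r^k+S_k(Ax^k-b-\bar r^k).\label{vrrk}
\end{gather}
The implementation in \cite{XQH} keeps the vector $e^k=A^\top\bar r^k$ up to date, so that each step reads only the sampled rows. It starts from $x^0=0$ and $\bar r^0=-b$. For that starting point, the following statement is \cite[Theorem 3.2]{XQH}.

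\begin{theorem}\label{thm-main}
Run \eqref{estimator}--\eqref{vrrk} from any $x^0\in\Range(A^\top)$ and $\bar r^0\in\mathbb R^m$. Suppose that $0<\beta\leq 1/L$ and
\begin{equation}\label{stepsize}
0\leq\alpha\leq\min\left\{\frac{1-\beta L}{2L\tau},\ \frac{\beta p_{\min}}{2\nu+\beta\mu}\right\}.
\end{equation}
Then $\Phi^k:=\|x^k-x^*\|^2+\alpha\beta\|\bar r^k-r^*\|_W^2$ satisfies
\[
\E[\Phi^k]\leq(1-\alpha\mu)^k\,\Phi^0\qquad\text{for all }k\geq0.
\]
\end{theorem}

\begin{remark}
After clearing denominators, the two bounds in \eqref{stepsize} read $(2\alpha\tau+\beta)L\leq1$ and $2\alpha\nu+\alpha\beta\mu\leq\beta p_{\min}$. In particular, $\alpha\mu\leq1$. Since $D\preceq LI$ and $p_{\min}W\preceq D$, they imply
\begin{equation}\label{diagonal}
2\alpha\tau D\preceq I-\beta D,\qquad 2\alpha\nu W\preceq\beta D-\alpha\beta\mu W.
\end{equation}
This is the form in which the proof uses the stepsize condition.
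\end{remark}

\section{Accelerating VRRK}

AVRRK-AS \cite[Algorithm 2]{XQH} uses the same estimator \eqref{estimator}. With coupling weights $\theta_1=\theta$ and $\theta_2=\frac12$, as in \cite[Theorem 4.1]{XQH}, it reads
\begin{equation}\label{avrrk}
\begin{aligned}
x^k&=\theta z^k+\tfrac12y^{k-1}+(\tfrac12-\theta)y^k,
&\quad y^{k+1}&=x^k-\alpha g^k,\\
z^{k+1}&=\beta z^k+(1-\beta)x^k-\gamma g^k,
&\quad \bar r^{k+1}&=\bar r^k-\eta S_kd^k,
\end{aligned}
\end{equation}
where $d^k:=\bar r^k-(Ay^{k-1}-b)$. Here $\beta$ is a momentum parameter, unrelated to the constant in Theorem \ref{thm-main}.

\subsection{Convergence analysis}

Put
\[
\delta:=\eta p_{\min},\qquad c:=\frac{\gamma\beta}{\theta},\qquad
\kappa:=\frac{\alpha\gamma}{\theta},\qquad K:=\frac{8\kappa\nu}{\delta},
\]
and
\[
\Psi^k:=\|z^k-x^*\|^2+c\|A(y^k-x^*)\|^2+\frac{c(1+\theta)}{2}\|A(y^{k-1}-x^*)\|^2+K\|d^k\|_W^2 .
\]

\begin{theorem}\label{thm-acc}
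Let $\eta\in(0,1]$, and let $\alpha>0$ satisfy $4\alpha\|A\|^2\leq1$ and $200\alpha\rho\nu\leq\delta^2$. Set
\[
\theta=\min\left\{\frac14,\sqrt{\frac{\alpha\mu}{2}}\right\},\qquad
\gamma=\frac{\alpha}{2(\theta+\alpha\mu)},\qquad \beta=1-\gamma\mu,
\]
and run \eqref{avrrk} from any $z^0,y^0,y^{-1}\in\Range(A^\top)$ and $\bar r^0\in\mathbb R^m$. Then
\[
\E[\Psi^k]\leq\left(1-\min\left\{\frac{\eta p_{\min}}{4},\frac{\sqrt{\alpha\mu}}{4}\right\}\right)^k\Psi^0
\qquad\text{for all }k\geq0.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm-acc} contains \cite[Theorem 4.1]{XQH}. The parameters chosen there are
\[
\eta=\frac1{1+p_{\min}},\qquad
\alpha=\min\left\{\frac{(1-\eta)^2}{128(3-\eta)\rho\nu},\ \frac1{4\|A\|^2}\right\},
\]
and they are admissible because $1-\eta=\delta$ and $128(3-\eta)>200$. The Lyapunov functions also agree. Indeed, $\|Ay-b\|^2-\|r^*\|^2=\|A(y-x^*)\|^2$. Moreover, the matrices $J^k$ and $G(y)$ of \cite{XQH} have $i$-th columns $\bar r^k_ia_i/p_i$ and $(Ay-b)_ia_i/p_i$, so that $\|J^k-G(y^{k-1})\|_F^2=\|d^k\|_W^2$.
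\end{remark}

\section{Concluding remarks}

Both convergence theorems of \cite{XQH} can be proved using only the vectors that the algorithms store. The quadratic objective makes this possible: the error recursions are linear and do not involve $b$, and the squares in the Lyapunov functions can be expanded exactly. For the same reason, the proofs do not carry over as written to general convex finite sums. Like the original result, Theorem \ref{thm-acc} has a factor $p_{\min}^2$ in its stepsize bound. We have not examined whether that factor is necessary.

\section{Appendix. Proof of the main results}

Two observations serve both theorems.

\smallskip
\emph{Reduction to $b=0$.} For all $x$ and $\bar r$,
\[
Ax-b-\bar r=A(x-x^*)-(\bar r-r^*),\qquad A^\top\bar r=A^\top(\bar r-r^*).
\]
So subtracting $x^*$ from every iterate and $r^*$ from the tracker turns either method into the same method for $Ax=0$. We therefore assume $b=0$, so that $x^*=0$ and $r^*=0$. Then $\E_k[g^k]=A^\top Ax^k$ by \eqref{estimator}. The starting points and all $g^k$ lie in $\Range(A^\top)$, hence so do the iterates, and $\|Ax^k\|^2\geq\mu\|x^k\|^2$.

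\smallskip
\emph{Moment bounds.} The matrix $QP^{-1}$ is similar to $P^{-1/2}QP^{-1/2}$, so $Q\preceq\tau P$. Also $Q-pp^\top\preceq\nu I$. Thus $\E\langle\xi,t\rangle^2\leq\tau\|t\|_P^2$ and $\E\langle\xi-p,t\rangle^2\leq\nu\|t\|^2$ for all $t\in\mathbb R^m$. Given $v\in\mathbb R^m$, take $t_i=A_{ij}v_i/p_i$ and sum over $j$ to get
\begin{equation}\label{moments}
\E\|A^\top P^{-1}Sv\|^2\leq\tau\|v\|_D^2,\qquad
\E\|A^\top P^{-1}(S-P)v\|^2\leq\nu\|v\|_W^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}
Write $w=Ax^k$ and $h=\bar r^k$. The $i$-th entry of the tracker is replaced by $w_i$ with probability $p_i$, and otherwise remains $h_i$. Since $PW=D$ and $\langle x^k,\E_k[g^k]\rangle=\|w\|^2$,
\begin{equation}\label{identity}
\E_k[\Phi^{k+1}]=\Phi^k-2\alpha\|w\|^2+\alpha^2\E_k\|g^k\|^2+\alpha\beta\bigl(\|w\|_D^2-\|h\|_D^2\bigr).
\end{equation}
We have $g^k=A^\top P^{-1}S_kw-A^\top P^{-1}(S_k-P)h$. The inequality $\|u-v\|^2\leq2\|u\|^2+2\|v\|^2$, followed by \eqref{moments} and \eqref{diagonal}, gives
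\begin{equation}\label{inequality}
\begin{aligned}
\alpha\,\E_k\|g^k\|^2&\leq2\alpha\tau\|w\|_D^2+2\alpha\nu\|h\|_W^2\\
&\leq\|w\|^2-\alpha\beta\mu\|h\|_W^2-\beta\bigl(\|w\|_D^2-\|h\|_D^2\bigr).
\end{aligned}
\end{equation}
Insert \eqref{inequality} into \eqref{identity}. The terms in parentheses cancel, and $\|w\|^2\geq\mu\|x^k\|^2$ yields
\[
\E_k[\Phi^{k+1}]\leq\Phi^k-\alpha\bigl(\|w\|^2+\alpha\beta\mu\|h\|_W^2\bigr)\leq(1-\alpha\mu)\Phi^k .
\]
Since $1-\alpha\mu\geq0$, we may take expectations and iterate.
\end{proof}

\subsection{Proof of Theorem \ref{thm-acc}}

Fix $k$. Write $x,y,z,g,d$ for $x^k,y^k,z^k,g^k,d^k$, and put $\tilde y:=y^{k-1}$ and $|v|:=\|Av\|$. Define
\[
V:=\E_k\|g-\E_k[g]\|^2,\qquad R:=\tfrac12|x-\tilde y|^2+\tfrac14|x-y|^2 .
\]
The definition of $\gamma$ gives $\gamma\leq\alpha/(2\theta)$ and $\frac12\leq\beta\leq1$. As $c\alpha=\beta\kappa$, it follows that
\begin{equation}\label{constants}
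\gamma^2\leq\kappa/2,\qquad c\alpha\leq\kappa\leq2c\alpha .
\end{equation}
The momentum step gains $cR$ and loses $\kappa V$, and the tracking step does the reverse.

\begin{lemma}\label{lem-momentum}
Under the hypotheses of Theorem \ref{thm-acc},
\[
\E_k\bigl[\|z^{k+1}\|^2+c|y^{k+1}|^2\bigr]\leq\beta\|z\|^2+\tfrac c2|\tilde y|^2+c(\tfrac12-\theta)|y|^2-cR+\kappa V .
\]
\end{lemma}

\begin{proof}
Let $\bar z=\beta z+(1-\beta)x$. Expanding $\|\bar z-\gamma g\|^2$ and $|x-\alpha g|^2$ with $\E_k[g]=A^\top Ax$ shows that the left side equals
\[
\Bigl(\|\bar z\|^2-2\gamma\langle A\bar z,Ax\rangle+c|x|^2\Bigr)
+\Bigl(\E_k\bigl[\gamma^2\|g\|^2+c\alpha^2|g|^2\bigr]-2c\alpha\|\E_k[g]\|^2\Bigr).
\]
By \eqref{constants} and $\alpha|g|^2\leq\frac14\|g\|^2$, the second bracket is at most $\kappa\,\E_k\|g\|^2-\kappa\|\E_k[g]\|^2=\kappa V$.

For the first bracket, consider the affine function
\[
\ell(v):=2\langle Av,Ax\rangle-|x|^2=|v|^2-|v-x|^2 .
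\]
Since $\ell(x)=|x|^2\geq0$, we have $\gamma\ell(\bar z)\geq\gamma\beta\ell(z)=c\theta\ell(z)$. By convexity, $\|\bar z\|^2\leq\beta\|z\|^2+\gamma\mu\|x\|^2\leq\beta\|z\|^2+\gamma|x|^2$. Hence the first bracket is at most
\[
\begin{aligned}
\beta\|z\|^2-\gamma\ell(\bar z)+c\,\ell(x)
&\leq\beta\|z\|^2+c\bigl(\ell(x)-\theta\ell(z)\bigr)\\
&=\beta\|z\|^2+c\bigl(\tfrac12\ell(\tilde y)+(\tfrac12-\theta)\ell(y)\bigr),
\end{aligned}
\]
where the equality comes from applying $\ell$ to the definition of $x$ in \eqref{avrrk}. The second formula for $\ell$ and $\frac12-\theta\geq\frac14$ now give the claim.
\end{proof}

\begin{lemma}\label{lem-tracking}
Under the hypotheses of Theorem \ref{thm-acc},
\[
K\,\E_k\|d^{k+1}\|_W^2\leq(1-\tfrac\delta4)K\|d\|_W^2+cR-\kappa V .
\]
\end{lemma}

\begin{proof}
By \eqref{estimator} and \eqref{avrrk},
\[
g-\E_k[g]=A^\top P^{-1}(S_k-P)\bigl(A(x-\tilde y)-d\bigr),\qquad
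d^{k+1}=(I-\eta S_k)d+A(\tilde y-y).
\]
We have $\|Av\|_W^2\leq\rho|v|^2$ and $|x-\tilde y|^2\leq2R$. The triangle and Cauchy--Schwarz inequalities give $|\tilde y-y|^2\leq(2+4)R$. Also $\E(1-\eta\xi_i)^2\leq1-\eta p_i\leq(1-\frac\delta2)^2$. Apply \eqref{moments} to the first formula. To the second, apply the convexity bound $\|u+v\|_W^2\leq(1-\frac\delta2)^{-1}\|u\|_W^2+\frac2\delta\|v\|_W^2$. We obtain
\[
V\leq2\nu\|d\|_W^2+4\nu\rho R,\qquad
\E_k\|d^{k+1}\|_W^2\leq(1-\tfrac\delta2)\|d\|_W^2+\frac{12\rho}{\delta}R .
\]
Add these with weights $\kappa$ and $K$. Since $2\kappa\nu=\delta K/4$, the coefficient of $\|d\|_W^2$ is $(1-\frac\delta4)K$. By $\delta\leq1$ and \eqref{constants}, the coefficient of $R$ is $\kappa\nu\rho(4+96/\delta^2)\leq200c\alpha\nu\rho/\delta^2\leq c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-acc}]
Sum the two lemmas and add $\frac c2(1+\theta)|y|^2$ to both sides:
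\[
\E_k[\Psi^{k+1}]\leq\beta\|z\|^2+(1-\tfrac\theta2)c|y|^2+\tfrac c2|\tilde y|^2+(1-\tfrac\delta4)K\|d\|_W^2 .
\]
The right side consists of the four terms of $\Psi^k$, multiplied by $\beta$, $1-\frac\theta2$, $\frac1{1+\theta}$, and $1-\frac\delta4$. Let $s=\sqrt{\alpha\mu}$. Then $s\leq\frac12$, so $\frac s2\leq\theta\leq s$, and therefore
\[
\frac1{1+\theta}\leq1-\frac\theta2\leq1-\frac s4,\qquad
\beta=1-\frac{s^2}{2(\theta+s^2)}\leq1-\frac s4 .
\]
Thus $\E_k[\Psi^{k+1}]\leq\bigl(1-\frac14\min\{\delta,s\}\bigr)\Psi^k$. Taking expectations and iterating proves the theorem.
\end{proof}

\end{document}
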